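\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\tp}{^{\mathsf{T}}}
\begin{document}
\title{A Quadratic Test Function for Evolutionary Dynamics with Self-Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Self-loops in a network can make cooperation easier to establish. Zeng, Feng, and Szolnoki quantified this effect for the donation game with death-birth updating and weak selection, relying on the theory of coalescing random walks. We give a short, self-contained proof of their main theorem, which concerns connected regular graphs with equal self-loops. Adding one explicit quadratic form to the number of cooperators cancels its first-order drift, and evaluating the sum at three states gives the fixation probability to first order. The proof uses no dual process and no meeting times, and it solves no linear system. We also correct the printed value of the transition from spite to cooperation on dense regular graphs. For averaged payoffs and a uniformly placed mutant, the same drift identities give their theorems on stars, hub-hub joined stars, and ceiling fans.
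\end{abstract}
\begin{IEEEkeywords}
Evolutionary Games, Fixation Probability, Self-interaction, Martingales
\end{IEEEkeywords}

\section{Introduction}
Whether a costly act of help can spread through a population depends on who interacts with whom. When agents occupy the vertices of a network and copy successful neighbors, cooperators form clusters and collect a larger share of the benefits they create. Without mutation one strategy eventually takes over, and its success is measured by its probability of doing so from a single agent. On a large regular graph with death-birth updating and weak selection, cooperation is favored when the benefit-to-cost ratio exceeds the degree~\cite{ohtsuki}.

Zeng, Feng, and Szolnoki~\cite{zeng} studied how this threshold changes when agents also play with, and may copy, themselves. Their Theorem~1, which we regard as their main theorem, covers all connected regular graphs with equal self-loops. It gives the threshold, shows that loops lower it on sparse graphs of degree at least three, and shows that heavy enough loops turn spite into cooperation on dense graphs. Their Theorems~2--4 treat three families built from stars. All four rest on the formula of Allen \emph{et al.}~\cite{allen} for fixation probabilities in terms of coalescence times, and the probabilistic work lies in that formula.

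On a regular graph this work can be avoided. Let $s$ be the indicator vector of the cooperators, $\delta$ the selection strength, and $L$ the random-walk Laplacian. To first order, the number of cooperators has drift $\delta s\tp MLs$, for an explicit symmetric matrix $M$ with constant diagonal $m$. Without selection, a quadratic form $s\tp Xs$ with zero diagonal has drift $-2s\tp XLs$. The all-ones matrix $J$ satisfies $JL=0$, so we may use it to clear the diagonal of $M$. Hence the two drifts cancel in
\begin{equation}\label{eq:h}
h(s)=\sum_i s_i+\frac{\delta}{2}\,s\tp(M-mJ)s ,
\end{equation}
and the fixation probability follows as in the gambler's ruin problem. Our contributions are the following.
\begin{enumerate}
\item We prove the regular-graph theorem of~\cite{zeng} directly from the update rule, using Eq.~\ref{eq:h}. Only basic facts about finite absorbing Markov chains are assumed.
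\item We correct its part (c). The printed bound on the loop weight is sufficient for a positive threshold, but it is always larger than the true transition point.
\item We derive Theorems~2--4 of~\cite{zeng} from the same drift identities, with two linear equations for each family.
\end{enumerate}

Sec.~\ref{sec:lit} discusses earlier proofs, and Sec.~\ref{sec:model} defines the model. Sec.~\ref{sec:thms} states the results, Sec.~\ref{sec:analysis} compares them with the printed formulas, and Sec.~\ref{sec:end} concludes. Appendices~\ref{app:drift} and~\ref{app:regular} prove the main theorem. The other appendices concern only the three nonregular families.

\section{Literature Review}\label{sec:lit}
This section describes the existing routes to the threshold and the ideas that we borrow.

The rule $b/c>k$ was found by pair approximation in~\cite{ohtsuki}. Its finite-population form, with threshold $k(N-2)/(N-2k)$, was obtained under symmetry assumptions by inclusive fitness and identity by descent~\cite{taylor,allennowak}. Chen~\cite{chen} proved it for all connected regular graphs without loops, by a perturbation expansion around the voter model and duality with coalescing random walks.

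Allen \emph{et al.}~\cite{allen} extended this approach to weighted graphs with loops. They start from Chen's expansion, convert the neutral correlations into coalescence times, and reduce these through a recurrence to remeeting times, which satisfy a return-time identity. The formula in Thm.~\ref{thm:regular}(a) is already a case of their result for weighted regular graphs (Appendix~E.3 of the arXiv version). McAvoy and Allen~\cite{mcavoyallen} treat general update rules and initial states through linear systems for neutral sojourn times. They also recover the loopless regular case.

The closest precedent for Eq.~\ref{eq:h} is due to Chen, McAvoy, and Nowak~\cite{cmn}. For regular graphs without loops, they found the first-order fixation probability from every configuration by evaluating three voter-model integrals with the help of duality. Their answer is quadratic in the configuration. Up to the scale of $\delta$, it is the first-order expansion of $h(s)/h(\one)$ in the loopless case. What we add is that this function, with or without loops, can be read off from the drift and verified in one line.

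The general tools are standard. Adding a small correction to cancel a drift is the perturbed test function method~\cite{kushner}. Martingales were used for fixation on graphs under constant selection in~\cite{monk}. Lem.~\ref{lem:drift}(a) is the usual drift computation of~\cite{allen}, and Lem.~\ref{lem:drift}(b) extends the familiar second-moment identity for the voter density~\cite{ccc}. For nonregular graphs, Lem.~\ref{lem:flip} reproves the remeeting-time formula and the return-time identity of~\cite{allen}, with counts of strategy changes in place of remeeting times. McAvoy~\cite{mcavoy} obtains a related reduction to one unknown per vertex orbit by viewing the meeting-time system as a Sylvester equation.

\section{Evolutionary Dynamics with Self-interaction}\label{sec:model}
We recall the model of~\cite{zeng} in matrix notation.

\subsection{The Network and Its Self-loops}
Take a connected simple graph with $\nu\ge2$ vertices. Put $w_{ij}=1$ for adjacent vertices $i\sim j$, and $w_{ij}=0$ for other distinct pairs. The \emph{self-interaction landscape} assigns a loop weight $w_{ii}=\ell_i\ge0$ to each vertex. Write
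\[
w_i=\sum_jw_{ij},\qquad P=(p_{ij})=(w_{ij}/w_i),\qquad L=I-P,\qquad \pi_i=\frac{w_i}{\sum_jw_j},\qquad \Pi=\operatorname{diag}(\pi).
\]
Then $P\one=\one$, $\pi\tp P=\pi\tp$, and $\Pi P=P\tp\Pi$.

\subsection{The Game and the Update Rule}
A state is a vector $s\in\{0,1\}^\nu$, where $1$ stands for cooperation. The state with a single cooperator at $i$ is $e_i$. The donation game with benefit $b$ and cost $c>0$ has payoff vector
\[
f=(bP-cI)s .
\]
These are the averaged payoffs from which the formulas of~\cite{zeng} are computed (see its Appendix~A). On a regular graph with equal loops, summing the payoffs instead only rescales $\delta$. Each vertex $i$ updates at rate $1$ and copies $j$ with probability proportional to $p_{ij}e^{\delta f_j}$. We denote this chain by $S_t$ and its generator by $\A_\delta$, for any real $\delta$. Constants in $O(\cdot)$ may depend on the weighted graph, $b$, and $c$.

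Since the graph is connected, the chain reaches $\zero$ or $\one$ at a finite time $T$. The expected times spent in the other states are the entries of $(-Q_\delta)^{-1}$, where $Q_\delta$ is the generator restricted to those states. They are therefore smooth in $\delta$, and $\E_sT=O(1)$ as $\delta\to0$. For any function $g$ of the state, Dynkin's formula reads
\begin{equation}\label{eq:dynkin}
\E_s\,g(S_T)=g(s)+\E_s\int_0^T(\A_\delta g)(S_t)\,dt .
\end{equation}

Let $\rho_C$ and $\rho_D$ be the fixation probabilities of one uniformly placed cooperator and defector, respectively. Exchanging the strategies replaces $f$ by $(b-c)\one-f$, and the constant cancels in the update rule. Thus $\rho_D(\delta)=\rho_C(-\delta)$, and it is enough to expand $\rho_C$.

\begin{Definition}\label{def:ratio}
If $\rho_C=1/\nu+\lambda\delta(bV-cU)+O(\delta^2)$, where $\lambda>0$, $U>0$, and $V$ do not depend on $b$ and $c$, the critical benefit-to-cost ratio is $(b/c)^*=U/V$.
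\end{Definition}

If $V>0$, then $\rho_C>1/\nu>\rho_D$ for small $\delta>0$ whenever $b/c>(b/c)^*$, and we say that cooperation can be favored. If $V<0$, these inequalities hold when $b/c<(b/c)^*<0$, and we say that selection favors spite. If $V=0$, the ratio is infinite and neither behavior is favored.

\section{Condition for Cooperation in Four Graph Families}\label{sec:thms}
All our results come from two identities for a single update. Define
\[
M=(I+P)(bP-cI),\qquad r_i(s)=\sum_jp_{ij}(s_j-s_i)^2 .
\]
Note that $M\one=2(b-c)\one$, and that $r_i$ is the rate at which $i$ changes strategy when $\delta=0$.

\begin{Lemma}\label{lem:drift}
In every state $s$,

(a) $\A_\delta(\pi\tp s)=\delta\,s\tp\Pi MLs+O(\delta^2)$,

(b) $\A_0(s\tp Xs)=-2s\tp XLs+\sum_iX_{ii}\,r_i(s)$ for every symmetric matrix $X$.
\end{Lemma}

The proof is in Appx.~\ref{app:drift}. We apply the lemma first to regular graphs.

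\begin{Theorem}\label{thm:regular}
Consider a connected $k$-regular graph with $N$ vertices and loop weight $\ell\ge0$ at every vertex ($\ell>0$ if $N=2$).

(a) The critical ratio, which is the same for every position of the initial mutant, is
\begin{equation}\label{eq:regular}
\Big(\frac bc\Big)^*=\frac UV=\frac{N(k^2+3k\ell+2\ell^2)-2(k+\ell)^2}{N(k\ell+k+2\ell^2)-2(k+\ell)^2}.
\end{equation}

(b) If $N>2k$ and $k>2$, this ratio exceeds $1$ and is strictly decreasing in $\ell$. In particular, every $\ell>0$ lowers the condition for cooperation.

(c) If $N<2k$, cooperation can be favored exactly when $\ell>\ell_*$, where
\begin{equation}\label{eq:root}
\ell_*=\frac{k(4-N)+\sqrt{k^2N^2-8kN(N-k-1)}}{4(N-1)}>0 .
\end{equation}
Selection favors spite when $\ell<\ell_*$, and the ratio is infinite at $\ell=\ell_*$.
\end{Theorem}

Appx.~\ref{app:regular} gives the proof. This is Theorem~1 of~\cite{zeng}, with monotonicity added in (b) and the transition point corrected in (c), as explained in Sec.~\ref{sec:analysis}. The graph need not have any symmetry.

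On a nonregular graph the diagonal term of Lem.~\ref{lem:drift}(b) cannot in general be cleared in the same way, so we keep track of it. For the neutral chain ($\delta=0$), set
\[
\langle g\rangle=\sum_j\E_{e_j}\int_0^Tg(S_t)\,dt,\qquad \eta_i=1+\langle r_i\rangle .
\]
Thus $\eta_i-1$ is the expected number of strategy changes at $i$, summed over the positions of the initial mutant.

\begin{Lemma}\label{lem:flip}
On any connected graph with $\nu\ge3$ and any landscape, the following hold.

(a) For every linear function $g(s)=\sum_iu_is_i$,
\[
-2\langle g\,\A_0g\rangle=\sum_iu_i^2\eta_i-\Big(\sum_iu_i\Big)^2 .
\]
In particular, $\sum_iw_i^2\eta_i=(\sum_iw_i)^2$.

(b) The fixation probability is
\[
\rho_C=\frac1\nu+\frac{\delta}{2\nu}\Big[\sum_i\pi_i\eta_iM_{ii}-2(b-c)\Big]+O(\delta^2),
\]
and the coefficient of $c$ in the bracket is negative.
\end{Lemma}

The proof is in Appx.~\ref{app:flip}. In the remaining three families, each hub $H$ has $n=N-1$ leaves. We use the subscript $L$ for a leaf, and write $x=w_L$, $y=w_H$, and $R=nx+y$. By symmetry $\eta_i$ takes only the values $\eta_L$ and $\eta_H$. The bracket in Lem.~\ref{lem:flip}(b) is then $(bK_b-cK_c)/R$, so that
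\begin{equation}\label{eq:hub}
\Big(\frac bc\Big)^*=\frac{K_c}{K_b},\qquad
\begin{aligned}
K_c&=n\eta_L(x+\ell_L)+\eta_H(y+\ell_H)-2R>0,\\
K_b&=n\eta_La_L+\eta_Ha_H-2R .
\end{aligned}
\end{equation}
Here $a_i=w_i(P+P^2)_{ii}$ is listed in Tab.~\ref{tab:families}. In all limits $N\to\infty$ below, the leaf loop weight is fixed and the hub loop weight is $o(N)$, for example bounded.

\begin{table}[h]
\centering
\caption{Parameters of the nonregular families}\label{tab:families}
\begin{tabular}{lcccccc}
\toprule
Family & $\ell_L$ & $\ell_H$ & $x$ & $y$ & $a_L$ & $a_H$\\
\midrule
Star & $\alpha$ & $\beta$ & $1+\alpha$ & $n+\beta$ & $\alpha+\alpha^2/x+1/y$ & $\beta+\beta^2/y+n/x$\\
Joined stars & $\alpha$ & $\gamma$ & $1+\alpha$ & $N+\gamma$ & $\alpha+\alpha^2/x+1/y$ & $\gamma+(\gamma^2+1)/y+n/x$\\
Ceiling fan & $\epsilon$ & $\beta$ & $2+\epsilon$ & $n+\beta$ & $\epsilon+(\epsilon^2+1)/x+1/y$ & $\beta+\beta^2/y+n/x$\\
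\bottomrule
\end{tabular}
\end{table}

\begin{Theorem}\label{thm:star}
Consider a star with $N\ge3$ vertices, loop weight $\alpha$ at the leaves, and $\beta$ at the hub.

(a) The critical ratio is given by Eq.~\ref{eq:hub} with
\[
\eta_L=\frac{nx+3y}{x+y},\qquad \eta_H=1+\frac{nx}{y}(\eta_L-1).
\]

(b) If $\alpha=0<\beta$, selection favors spite, and $(b/c)^*\to-\infty$ as $N\to\infty$.

(c) If $\beta=0<\alpha$ and $N>3$, cooperation can be favored, and as $N\to\infty$,
\[
\Big(\frac bc\Big)^*\to\frac{3\alpha^3+14\alpha^2+15\alpha+4}{2\alpha^3+8\alpha^2+2\alpha}.
\]
\end{Theorem}

See Appx.~\ref{app:star} for the proof. Joining two stars by an edge between their hubs removes the possibility of spite.

\begin{Theorem}\label{thm:joined}
Consider two stars with $N\ge2$ vertices each, joined by their hubs, with loop weight $\alpha$ at the leaves and $\gamma$ at the hubs.

(a) With $\Delta=Nx^2+(N+2)xy+y^2$, the critical ratio is given by Eq.~\ref{eq:hub} with
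\[
\eta_L=\frac{2Nnx^2+6Nxy+4y^2}{\Delta},\qquad \eta_H=\frac{2R^2-nx^2\eta_L}{y^2}.
\]

(b) If $N>2$, cooperation can be favored for all $\alpha,\gamma\ge0$, and spite is never favored.

(c) As $N\to\infty$,
\[
\Big(\frac bc\Big)^*\to\frac{3\alpha^3+13\alpha^2+15\alpha+5}{2\alpha^3+7\alpha^2+4\alpha+2}.
\]
\end{Theorem}

The proof is in Appx.~\ref{app:joined}. The last family is the ceiling fan, a star whose leaves are joined in pairs.

\begin{Theorem}\label{thm:fan}
Consider a ceiling fan with an odd number $N\ge3$ of vertices, loop weight $\epsilon$ at the leaves, and $\beta$ at the hub.

(a) The critical ratio is given by Eq.~\ref{eq:hub} with
\[
\eta_L=\frac{3(nx+3y)}{3x+2y},\qquad \eta_H=1+\frac{nx}{y}\Big(\frac23\eta_L-1\Big).
\]

(b) If $N\ge7$, cooperation can be favored for all $\epsilon,\beta\ge0$, and spite is never favored.

(c) As $N\to\infty$,
\[
\Big(\frac bc\Big)^*\to\frac{8\epsilon^3+60\epsilon^2+124\epsilon+72}{6\epsilon^3+34\epsilon^2+25\epsilon+9}.
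\]
\end{Theorem}

We prove this in Appx.~\ref{app:fan}.

\section{Comparison and Analysis}\label{sec:analysis}
This section matches our statements with those printed in~\cite{zeng}. It is not used in the proofs.

\subsection{Regular Networks}
Theorem~1(c) of~\cite{zeng} places the transition at
\[
\ell'=\frac{N(4-k)+\sqrt{D'}}{4(N-1)},\qquad D'=N^2k^2+8kN+16(k-N)(kN-N-k).
\]
Its proof asks for the solution of $V>0$, as ours does, but $\ell'$ is not the root of $V$. For the complete graph with $N=4$ and $k=3$, Eq.~\ref{eq:regular} reduces to $(\ell+3)/(\ell-1)$. So $\ell_*=1$, whereas $\ell'=(1+\sqrt{10})/3\approx1.387$. At $\ell=6/5$ the printed statement predicts spite, although the ratio is $21$. The value $\ell_*=1$ can also be seen directly: on a complete graph with $\ell=1$, all agents receive the same benefit, so $b$ drops out of the dynamics.

The sufficiency half of the printed statement does follow from Thm.~\ref{thm:regular}(c). If $D$ is the radicand in Eq.~\ref{eq:root}, then
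\[
D'=\big(\sqrt D-4(N-k)\big)^2+32(N-k)(N-1)\ell_* .
\]
For $N<2k$ this gives $\sqrt{D'}>\sqrt D-4(N-k)$, which is $\ell'>\ell_*$.

\subsection{Stars, Joined Stars, and Ceiling Fans}
The expanded numerators and denominators in Theorems~2--4 of~\cite{zeng} are $K_c$ and $K_b$ multiplied by
\[
xy^2(x+y),\qquad xy^2\Delta/2,\qquad xy^2(3x+2y)/n,
\]
respectively. For joined stars there are two misprints: the letter $p$ in the numerator should be $\alpha$, and $\frac{107}{2}\alpha$ in the denominator should be $\frac{107}{2}\gamma$. The limit in Thm.~\ref{thm:joined}(c) is the printed one with the common factor $\alpha+2$ cancelled.

\section{Conclusions and Outlooks}\label{sec:end}
On a connected regular graph with equal self-loops, the weak-selection threshold of the donation game follows from one test function and its values at three states. On the three nonregular families, counting strategy changes leaves two unknowns in each case.

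The argument uses the linearity of the payoffs in the state. For a general two-strategy game the first-order drift is cubic, and it is natural to ask which graphs then admit an explicit test function. The question in~\cite{zeng} of which landscapes lower the threshold on an arbitrary network is not addressed here.

\appendices
\section{Proof for Lem.~\ref{lem:drift}: The Two Drifts}\label{app:drift}
(a) When vertex $i$ updates, it becomes a cooperator with probability
\[
q_i=\frac{\sum_jp_{ij}e^{\delta f_j}s_j}{\sum_jp_{ij}e^{\delta f_j}}
=(Ps)_i+\delta\Big[\sum_jp_{ij}s_jf_j-(Ps)_i(Pf)_i\Big]+O(\delta^2).
\]
Using $\pi\tp P=\pi\tp$ and $P\tp\Pi=\Pi P$, we get
\[
\A_\delta(\pi\tp s)=\sum_i\pi_i(q_i-s_i)=\delta\,s\tp\Pi(I-P^2)f+O(\delta^2),
\]
and $(I-P^2)f=MLs$.

(b) Changing $s_i$ by $t$ changes $s\tp Xs$ by $2t(Xs)_i+t^2X_{ii}$. In a neutral update of $i$, the increment $t$ has mean $-(Ls)_i$ and second moment $r_i(s)$. Summing over $i$ gives the claim. \hfill$\blacksquare$

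\section{Proof for Thm.~\ref{thm:regular}: Regular Graphs}\label{app:regular}
(a) Put $w=k+\ell$. Here $\Pi=I/N$ and $P$ is symmetric, with $P_{ii}=\ell/w$ and $(P^2)_{ii}=(k+\ell^2)/w^2$. So every diagonal entry of $M=b(P+P^2)-c(I+P)$ equals
\[
m=b\Big(\frac\ell w+\frac{k+\ell^2}{w^2}\Big)-c\Big(1+\frac\ell w\Big).
\]
Let $J=\one\one\tp$. The matrix $M-mJ$ is symmetric with zero diagonal, and $JL=0$. By Lem.~\ref{lem:drift} and $\A_\delta=\A_0+O(\delta)$, the function $h(s)=\sum_is_i+\frac\delta2s\tp(M-mJ)s$ satisfies
\[
\A_\delta h=\delta\,s\tp MLs-\delta\,s\tp(M-mJ)Ls+O(\delta^2)=O(\delta^2).
\]
Its values at the initial and absorbing states are
\[
h(e_i)=1,\qquad h(\zero)=0,\qquad h(\one)=N-\frac{\delta N}{2}\big[Nm-2(b-c)\big].
\]
By Eq.~\ref{eq:dynkin}, the fixation probability $\rho$ from any $e_i$ satisfies $\rho\,h(\one)=1+O(\delta^2)$. Hence
\[
\rho=\frac1N+\frac{\delta}{2N}\big[Nm-2(b-c)\big]+O(\delta^2)
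=\frac1N+\frac{\delta\,(bV-cU)}{2Nw^2}+O(\delta^2),
\]
with $U$ and $V$ as in Eq.~\ref{eq:regular}. Since $U=w[(N-2)w+N\ell]>0$, this proves (a).

(b) Collecting powers of $\ell$ gives
\[
V=2(N-1)\ell^2+k(N-4)\ell+k(N-2k),\qquad U-V=Nk(2\ell+k-1).
\]
If $N>2k$ and $k\ge3$, both are positive, so $U/V>1$. The derivative of $U/V$ in $\ell$ has the sign of
\[
2V-(2\ell+k-1)\frac{dV}{d\ell}=-4(N-1)\ell(\ell+k-1)-k\big[(k-3)N+4\big]<0 .
\]

(c) If $N<2k$, the quadratic $V$ has a positive leading coefficient and a negative constant term. It thus has exactly one positive root, where it changes sign from negative to positive. The quadratic formula gives Eq.~\ref{eq:root}. \hfill$\blacksquare$

\section{Proof for Lem.~\ref{lem:flip}: Counting Strategy Changes}\label{app:flip}
By Lem.~\ref{lem:drift}(a) and Eq.~\ref{eq:dynkin}, the neutral fixation probability from $e_j$ is $\pi_j$. Apply Eq.~\ref{eq:dynkin} with $\delta=0$ to $s\tp Xs$, for symmetric $X$, and sum over the initial states $e_j$. This gives $\langle\A_0(s\tp Xs)\rangle=\one\tp X\one-\operatorname{tr}X$. By Lem.~\ref{lem:drift}(b),
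\begin{equation}\label{eq:master}
2\langle s\tp XLs\rangle=\sum_iX_{ii}\eta_i-\one\tp X\one .
\end{equation}

For (a), take $X=uu\tp$ and note that $\A_0g=-u\tp Ls$. This drift vanishes when $u_i=w_i$.

For (b), apply Eq.~\ref{eq:dynkin} to $\pi\tp s$ and average over the states $e_j$. The occupation times differ from the neutral ones by $O(\delta)$, so Lem.~\ref{lem:drift}(a) gives
\[
\rho_C=\frac1\nu+\frac\delta\nu\langle s\tp\Pi MLs\rangle+O(\delta^2).
\]
Now use Eq.~\ref{eq:master} with the symmetric matrix $X=\Pi M$. Finally, the coefficient of $-c$ in $s\tp\Pi MLs$ is
\[
s\tp\Pi(I-P^2)s=\sum_i\pi_i(Ps)_i\big(1-(Ps)_i\big)\ge0 .
\]
It is positive at $e_j$ if $j$ has a neighbor of degree at least two. Such a $j$ exists because $\nu\ge3$. \hfill$\blacksquare$

In the following appendices we write $\tau_{ij}=\langle(s_i-s_j)^2\rangle$. The definition of $\eta_i$ then reads
\begin{equation}\label{eq:edges}
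w_i(\eta_i-1)=\sum_{j\sim i}\tau_{ij}.
\end{equation}

\section{Proof for Thm.~\ref{thm:star}: Star Graphs}\label{app:star}
Every edge joins the hub to a leaf. Eq.~\ref{eq:edges} and Lem.~\ref{lem:flip}(a) therefore give
\[
y(\eta_H-1)=nx(\eta_L-1),\qquad nx^2\eta_L+y^2\eta_H=R^2 .
\]
Eliminating $\eta_H$ leaves $(x+y)\eta_L=nx+3y$, which proves (a). As $N\to\infty$, we have $y/n\to1$, $\eta_L\to x+3$, and $\eta_H\to(x+1)^2$. Hence
\begin{equation}\label{eq:starlimit}
K_c/n\to3\alpha^2+11\alpha+4,\qquad xK_b/n\to2\alpha^3+8\alpha^2+2\alpha .
\end{equation}

If $\alpha=0<\beta$, then $x=1$, $a_L=1/y$, and $a_H=y+\beta^2/y$, so
\[
K_b=\frac{R^2+\beta^2\eta_H}{y}-2R=-\frac{n\beta\,[(n+3)y+n(n-1)]}{y^2(y+1)}<0 .
\]
Also $K_b\sim-2\beta$ and $K_c\sim4n$, which proves (b).

If $\beta=0<\alpha$, then $y=n$, $\eta_L=n(x+3)/(x+n)$, and $\eta_H=[n(x+1)^2-x\alpha]/(x+n)$. Substitution gives
\[
K_b=\frac{2n\alpha\,[(n-1)(\alpha^2+4\alpha)+n-3]}{x(x+n)},
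\]
which is positive for $n\ge3$. With Eq.~\ref{eq:starlimit}, this proves (c). \hfill$\blacksquare$

\section{Proof for Thm.~\ref{thm:joined}: Hub-Hub Joined Stars}\label{app:joined}
The weighted degrees sum to $2R$, so Lem.~\ref{lem:flip}(a) gives
\begin{equation}\label{eq:j1}
nx^2\eta_L+y^2\eta_H=2R^2 .
\end{equation}
Let $H,H'$ be the hubs. Put $d=s_H-s_{H'}$ and $z=\sum_i\pm w_is_i$, with the plus sign on the star of $H$ and the minus sign on the other. From $w_i\A_0s_i=\sum_{j\sim i}(s_j-s_i)$ we get
\[
\A_0z=-2d,\qquad xy\,\A_0d=z-(R+2x)d .
\]
Lem.~\ref{lem:flip}(a) for $z$ gives $4\langle zd\rangle=\sum_iw_i^2\eta_i=4R^2$. For $d$ it then gives $(R+2x)\langle d^2\rangle-R^2=xy\eta_H$. By Eq.~\ref{eq:edges}, $\langle d^2\rangle=y(\eta_H-1)-nx(\eta_L-1)$. Therefore
\[
(R+x)y\eta_H-(R+2x)nx\eta_L=2Ry+2x(y-nx).
\]
Eliminating $\eta_H$ by Eq.~\ref{eq:j1} leaves $\Delta\eta_L=2[(R+x)(R+y)+xy]$, which proves (a).

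For (b), the formula in (a) shows that $\eta_L$ is a weighted mean of $2n$, $6N/(N+2)$, and $4$. For $N\ge3$ all three lie in $[3,2n]$. Hence $\eta_L\ge3$, and
\[
\eta_H=2+\frac{4nx}{y}+\frac{nx^2(2n-\eta_L)}{y^2}\ge2+\frac{4nx}{y}.
\]
Using $x\gamma+n\ge y-1$, we obtain
\[
K_b\ge3n\Big(\alpha+\frac1y\Big)+\Big(2+\frac{4nx}{y}\Big)\Big(\gamma+\frac nx\Big)-2R
\ge n\Big(\alpha+\frac2x-\frac1y\Big)-2 .
\]
This is positive, because $n\ge2$, $y\ge3$, and $\alpha+2/x=x+2/x-1\ge2\sqrt2-1$.

For (c), we have $\eta_L\to2(x+2)$ and $\eta_H\to2(x+1)^2$. By Eq.~\ref{eq:hub}, $xK_c/(2n)$ and $xK_b/(2n)$ tend to the stated numerator and denominator. \hfill$\blacksquare$

\section{Proof for Thm.~\ref{thm:fan}: Ceiling Fans}\label{app:fan}
For two adjacent leaves $i,j$, the difference $d=s_i-s_j$ satisfies $\A_0d=-3d/x$. Lem.~\ref{lem:flip}(a) gives $\tau_{ij}=x\eta_L/3$. Eq.~\ref{eq:edges} and Lem.~\ref{lem:flip}(a) now give
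\[
y(\eta_H-1)=nx\Big(\frac23\eta_L-1\Big),\qquad nx^2\eta_L+y^2\eta_H=R^2 .
\]
Eliminating $\eta_H$ leaves $(x+\frac23y)\eta_L=nx+3y$, which proves (a).

For (b), substitution in Eq.~\ref{eq:hub} yields
\begin{align*}
\frac{xy^2(3x+2y)}{n}K_b={}&(22x^2-60x+47)y^3+x\big[(10n-12)x^2-(30n+9)x+21n+12\big]y^2\\
&+nx^2\big[6n+3-(6n-9)x\big]y+n^2(2n-3)x^3 .
\end{align*}
With $x=2+\epsilon$ and $y=n+\beta$, this polynomial in $\epsilon$ and $\beta$ has the coefficients
\[
\begin{array}{c|cccc}
 &1&\beta&\beta^2&\beta^3\\ \hline
1&n^2(9n-48)&n(25n-132)&47n-108&15\\
\epsilon&n^2(25n-84)&n(78n-216)&105n-168&28\\
\epsilon^2&n^2(34n-42)&n(96n-105)&96n-81&22\\
\epsilon^3&n^2(6n-6)&n(14n-15)&10n-12&0
\end{array}
\]
For $n\ge6$ they are all nonnegative and the constant term is positive. So $K_b>0$.

For (c), we have $\eta_L\to\frac32(x+3)$ and $\eta_H\to(x+1)^2$. By Eq.~\ref{eq:hub}, $2xK_c/n$ and $2xK_b/n$ tend to the stated numerator and denominator. \hfill$\blacksquare$

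\end{document}
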